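# KNOWING MORE, GAINING LITTLE: THE VALUE OF FORESIGHT UNDER INTERVAL GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interval guard keeps the excess MAE of $H$-step forecasts over a frozen reference within a burst $B$ plus $\rho$ per origin, whatever the pending targets turn out to be. We ask how much of a guarded forecaster's accuracy requires labels or a candidate model at all. We compare rules that see only the reference's revisions with the best certified forecasts chosen with knowledge of the entire future. For reference errors at most $D$, the minimax MAE gap is exactly $\min\{D,\ \rho+\min_k[B/k+(k-1)D/H]\}$, and a lagged average of the reference attains it. This limits every safe algorithm. When each target is certified separately, the gap falls from order $H^{-1/2}$ to order $H^{-2/3}$. No linear smoother attains the faster rate. We give a nonlinear one that does, with matching lower bounds for all $B$, $D$ and $H$. Both smoothers are themselves certified. Giving them $m$ times the comparator's allowance adds order $D/m$ and $D/m^2$ to the respective gaps, and both orders are optimal once $mB\ge D$.

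## 1 INTRODUCTION

A guarded forecasting system has two parts: a candidate that learns from delayed labels, and a guard that limits its departures from a frozen reference. Anonymous (2027) characterizes the departures that keep every issuance interval within an excess mean-absolute-error (MAE) allowance. That paper also constructs a stream on which joint accounting of shared targets gains a factor of order $\sqrt H$ over independent accounting. There the reference alternates between 0 and 2, and the successful candidate is 1.

That candidate is the average of the reference's last two forecasts of the same target, so it needed no learning. We ask whether this is an accident of the example: *how far can any certified forecaster, however well informed, outperform a rule that merely smooths the reference?*

The difficulty is that the comparator may know every outcome and every future revision. The smoother receives no feedback and must do well for all outcomes at once. The comparison is possible because the certificate also covers outcomes that will never occur. These prevent the comparator from moving a pending target's forecasts far in one direction for long.

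Our answer has three parts. (i) *Exact value.* A pathwise inequality compares every certified forecast sequence with a lagged average of the reference. It gives the minimax gap exactly, for every horizon and allowance (Theorems 1 and 2). (ii) *A faster rate.* If targets may not pool their allowances, a smoother with an adaptively refined grid reduces the gap to order $H^{-2/3}$. It is optimal in every parameter regime, whereas linear smoothers remain at $H^{-1/2}$ (Theorems 4 and 5, Proposition 2).

(iii) *Allowance tradeoffs.* We determine how the gap depends on the smoother's own allowance. The answer is sharp up to constants for the pooled certificate (Theorem 3). For the target-wise certificate it is sharp when that allowance is at least $D$, and within a logarithmic factor otherwise (Theorem 5).

## 2 RELATED WORK

The closest work is Anonymous (2027), whose model and certificate we adopt. It builds on baseline protection (Kazerouni et al., 2017) and interval regret (Daniely et al., 2015). Its $H^{-1/2}$ bound applies to independent certificates on one constructed stream, and explicitly not to all safe algorithms. Ours applies to all certified forecasts on all streams. Our lower bounds reuse two of its devices: correcting only the nearest horizons, and pairing references on opposite sides of a target. Kim et al. (2026) measure an outcome-informed ceiling on corrections to a frozen forecaster empirically.

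Lagged averaging is classical (Hoffman & Kalnay, 1983), and Godahewa et al. (2023) evaluate linear interpolation of revisions. The martingale filter of Foster & Stine (2021) lowers mean squared error by removing excess volatility. Kong et al. (2026) improve a predictor without labels by using a calibrated second predictor. These works do not compare with clairvoyant certified forecasts.

Section 5 is related to smoothing with a finite buffer. Offline, one taut-string schedule is optimal for all convex costs (Salehi et al., 1998). Online, storage $M$ gives a gap of order $(\log M/M)^2$ for ergodic inputs with known mean and smooth utility (Srivastava & Koksal, 2013), and $O(1/M)$ in a stochastic model with unknown law (Yu & Neely, 2018). Lifshits & Setterqvist (2015) compare causal and offline strings for Brownian input. Our inverse-square bound holds for arbitrary bounded inputs and unknown nonsmooth costs, against an offline schedule with a smaller buffer. The update is a backlog rule in the spirit of Neely (2010), and refining frequently visited cells follows Kleinberg et al. (2008). A similar cube-root versus square-root separation from linear methods occurs in online total-variation denoising (Baby & Wang, 2019), where the loss is squared and noisy labels are observed.

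## 3 CERTIFIED FORECASTS AND THE VALUE OF FORESIGHT

Fix $H\ge2$, $B,D>0$ and $\rho\ge0$. At origin $t=1,\dots,T$, the reference value $b_{t,h}$ predicts $y_{t+h}$ for $1\le h\le H$. A forecast array $u$ has loss

$$L_t(u;y)=\frac1H\sum_{h=1}^H|u_{t,h}-y_{t+h}|,$$

written $L_t(u)$ on the true targets. We also write $u(t,\tau)=u_{t,\tau-t}$. Sums involving this notation range over issued forecasts. When one target is fixed, $b_1,b_2,\dots$ denote its reference forecasts in order of issue. A stream $(b,y)$ is *$D$-bounded* if every error $e_{t,h}=b_{t,h}-y_{t+h}$ has magnitude at most $D$.

**Two certificates.** The *pooled* class $\mathcal P(B,\rho)$ consists of arrays $u$ such that

$$\sum_{i=s}^t\big[L_i(u;y')-L_i(b;y')\big]\le B+\rho(t-s+1)\tag{1}$$

for all $s\le t$ and all real sequences $y'$ agreeing with $y$ through time $t$. Every interval guard of Anonymous (2027) produces such an array, whatever its candidate. We impose no causality on $u$.

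The *target-wise* class $\mathcal T(B)$ requires, for every target $\tau$, interval $I$ of origins and $z\in\mathbb R$,

$$\sum_{i\in I}\big(|u(i,\tau)-z|-|b(i,\tau)-z|\big)\le B.\tag{2}$$

This prevents one target from consuming the allowance of the others. An interval $I$ touches $|I|+H-1$ targets, so $\mathcal T(B)\subseteq\mathcal P(B,B/H)$. The scaling $B=H\rho$ is the default in Anonymous (2027).

**The minimax gap.** A *causal* rule may use the references issued so far, the labels observed so far, and randomness. A *blind* rule is deterministic and uses only those references. For a rule with output $g$, the gap against a class $\mathcal U$ is

$$\limsup_{T\to\infty}\ \sup_{D\text{-bounded }(b,y)}\ \frac1T\Big[\mathbb E\sum_{t\le T}L_t(g)-\inf_{u\in\mathcal U}\sum_{t\le T}L_t(u)\Big].$$

Let $V_{\mathcal P}$ and $V_{\mathcal T}$ be its infima over causal rules, against $\mathcal P(B,\rho)$ and $\mathcal T(B)$. For an integer $m\ge1$, define $V_{\mathcal P}(m)$ and $V_{\mathcal T}(m)$ by also requiring that $g$ always lie in $\mathcal P(mB,m\rho)$ or $\mathcal T(mB)$, respectively. All our upper bounds use blind rules, and our lower bounds on these four values cover every causal rule. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

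**Several variables.** We write proofs for one variable. With $N$ variables, the upper bounds follow by also summing over variables. For lower bounds, use $N$ copies of one stream and average the rule's $N$ outputs. By convexity this preserves its certificate and does not increase its loss.

## 4 THE POOLED CERTIFICATE

For $1\le k\le H$, define the lagged average, target by target, as

$$\bar b^{\,k}_i=\frac1k\sum_{j=0}^{k-1}b_{\max(i-j,1)},\qquad\text{and put}\qquad v_k=\rho+\frac Bk+\frac{(k-1)D}{H}.$$

**Theorem 1 (Pathwise comparison).** *On any real stream, for every $u\in\mathcal P(B,\rho)$ and $t\ge k$,*

$$L_t(\bar b^{\,k})\le\frac1k\sum_{s=t-k+1}^tL_s(u)+\rho+\frac Bk+\frac{E^{\rm near}_t+E^{\rm far}_t}{Hk},\tag{3}$$

*where*

$$E^{\rm near}_t=\sum_{j=1}^{k-1}\sum_{h=1}^j|e_{t-j,h}|,\qquad E^{\rm far}_t=\sum_{j=0}^{k-2}(k-1-j)|e_{t-j,H}|.$$

*On a $D$-bounded stream, every interval $I$ therefore satisfies*

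$$\sum_{t\in I}L_t(\bar b^{\,k})\le\sum_{t\in I}L_t(u)+|I|\,v_k+(k-1)D.\tag{4}$$

*Proof.* Let $W=[t-k+1,t]$, and write $e(s,\tau)$ and $f(s,\tau)$ for the errors of $b$ and $u$. Apply Eq. (1) to $W$. Place each pending target above or below all its forecasts, whichever gives the larger excess. The observed coordinates have unnormalized excess at least $-E^{\rm near}_t$. Hence

$$\sum_{\tau>t}\Big|\sum_{s\in W}(f-e)(s,\tau)\Big|\le H(B+\rho k)+E^{\rm near}_t.$$

By the triangle inequality,

$$\sum_{\tau>t}\Big|\sum_{s\in W}e(s,\tau)\Big|\le H\sum_{s\in W}L_s(u)+H(B+\rho k)+E^{\rm near}_t.$$

If all $k$ origins forecast $\tau$, the inner sum on the left equals $k(\bar b^{\,k}(t,\tau)-y_\tau)$. Otherwise $\tau$ was first forecast at an origin $t-j$ with $j\le k-2$, and the two quantities differ by $(k-1-j)e_{t-j,H}$. Adding these differences and dividing by $Hk$ proves Eq. (3).

On a $D$-bounded stream, each of $E^{\rm near}_t$ and $E^{\rm far}_t$ is at most $Dk(k-1)/2$. Sum Eq. (3) over the origins whose window lies in $I$. At most $k-1$ origins remain, each with loss at most $D$. □

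The constant $v_k$ cannot be improved at the best window, even by a rule that uses labels.

**Theorem 2 (Exact value of foresight).** *For all $H,B,\rho,D$,*

$$V_{\mathcal P}=\min\Big\{D,\ \min_{1\le k\le H}v_k\Big\}.\tag{5}$$

*In particular, $\min\{B,D,\sqrt{2BD/H}\}\le V_{\mathcal P}\le\rho+2\sqrt{BD/H}$.*

*Proof.* Call the right-hand side $V$. The reference has gap at most $D$, and $\bar b^{\,k}$ has gap at most $v_k$. Thus $V_{\mathcal P}\le V$.

For the converse, take $b=0$ and independent targets uniform on $\{-D,D\}$. Every causal rule has expected loss at least $D$. Put $A=HV$ and

$$a_h=\min\{D,(A-(h-1)D)_+\},\qquad u_{t,h}=a_h\operatorname{sgn}(y_{t+h}).$$

Since $A\le HD$, this array has loss $D-V$.

It remains to check Eq. (1). An origin $j$ steps before the interval's end has its first $j$ coordinates observed. Its unnormalized excess is at most $A-2\min(jD,A)$ for every completion. For an interval of length $k\le\lfloor A/D\rfloor+1$, the total is at most

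$$k\big(A-(k-1)D\big)\le H(B+\rho k),$$

because $V\le v_k$. The latter also holds for $k>H$, where $v_k\ge D$. Each older origin contributes at most $-A$, so longer intervals satisfy Eq. (1) as well.

For the upper estimate, take $k=\lceil\sqrt{BH/D}\rceil$. For the lower one, use $v_1\ge B$ and $v_k\ge B/k+kD/(2H)$ for $k\ge2$. □

**Consequences for all safe algorithms.** By Eq. (4), a certified forecaster's long-run gain exceeds that of $\bar b^{\,k}$ by at most $v_k$. Suppose lagged averaging does not help. This is so if the reference never revises. It is so in expectation if each reference value is a conditional median of its target, given that target's references so far. Then no guard gains more than $V_{\mathcal P}$, whatever side information its candidate has.

On the alternating stream of Anonymous (2027), $\bar b^{\,2}$ equals the successful candidate after each target's first forecast. For $B=D=1$, $\rho=0$ and $H=64$, Eq. (5) gives $15/64$, the linear-program value reported there for independent certificates. The same number is thus the exact minimax advantage of arbitrary certified forecasts over causal ones.

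### 4.1 Limiting the smoother's allowance

On $D$-bounded streams, the lagged average is itself certified:

$$\bar b^{\,k}\in\mathcal T((k-1)D).\tag{6}$$

Indeed, by convexity its loss on an interval is at most the mean loss of the $k$ shifted reference sequences. A shift by $j$ exchanges at most $j$ terms, and two references of one target differ by at most $2D$. Averaging $2Dj$ over $0\le j<k$ gives Eq. (6).

**Theorem 3 (Pooled allowance tradeoff).** *If $B=H\rho$, then for every $m\ge1$,*

$$V_{\mathcal P}(m)\asymp V_{\mathcal P}+\min\{B,D/m\}.$$

For the upper bound, use the reference if $V_{\mathcal P}=D$. Otherwise let $k^*$ attain Eq. (5), and take $k=\min\{k^*,1+\lfloor mB/D\rfloor\}$. Equation (6) gives the certificate. If $k<k^*$, then $v_k\le v_{k^*}+B/k\le V_{\mathcal P}+\min\{B,D/m\}$.

Appendix A proves the lower bound with references that occasionally jump across their targets. The comparator concentrates its allowance on the few targets about to jump, which a causal rule cannot identify.

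## 5 PROTECTING EVERY TARGET

Both pooled lower bounds concentrate the allowance on a few targets at a time. Equation (2) forbids this. Fix one target and $u\in\mathcal T(B)$. Sending $z$ to $\pm\infty$ shows that any two partial sums of $b-u$ differ by at most $B$. Centering them gives numbers $q_0,q_1,\dots$ with

$$q_i-q_{i-1}=b_i-u_i,\qquad |q_i|\le B/2.\tag{7}$$

We first show that, given all the revisions, knowing the outcome is worth at most $B/H$ per origin. This is the classical taut-string property (Salehi et al., 1998), with the certificate added.

**Proposition 1 (Offline smoothing at the same allowance).** *Let $v$ minimize $\frac12\sum_{i\le H}(v_i-b_i)^2+\frac B2\sum_{i<H}|v_{i+1}-v_i|$. Then $v\in\mathcal T(B)$, and $\sum_i|v_i-y|\le\sum_i|u_i-y|+B$ for all $y$ and all $u\in\mathcal T(B)$.*

*Proof.* Put $p_i=\sum_{j\le i}(b_j-v_j)$. The optimality conditions give $p_0=p_H=0$ and $|p_i|\le B/2$, with $p_i=-\frac B2\operatorname{sgn}(v_{i+1}-v_i)$ wherever $v$ changes. Let $d_i=q_i-p_i$ and $\sigma_i=\operatorname{sgn}(v_i-y)$. Then $d_i(\sigma_{i+1}-\sigma_i)\ge0$. Convexity and summation by parts give

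$$\sum_{i=a}^c\big(|v_i-y|-|u_i-y|\big)\le\sum_{i=a}^c\sigma_i(d_i-d_{i-1})\le|d_c|+|d_{a-1}|.$$

Take $u=b$ and $q=0$ for the certificate. Take $[a,c]=[1,H]$ for the comparison. □

### 5.1 A causal smoother

The remaining task is to do without future revisions. Our rule carries a backlog $x_i$, the sum of its past differences from the reference. A set of knots resists movement: the forecast passes a knot only after the backlog has changed by $B/2$. New knots are placed where the forecast spends its time.

**Algorithm 1 (Blind smoother for one target).** Fix an integer $1\le m\le H$ and put $n=\lceil2H/m\rceil$. Start with $x_0=0$ and $m+1$ equally spaced knots spanning $[b_1-D,b_1+D]$. A *cell* is a closed interval between adjacent knots, and each new cell has counter zero. At step $i$, with current knot set $Z_i$:

1. Issue $g_i=\arg\min_g\big\{\frac12(g-b_i-x_{i-1})^2+\frac B4\sum_{z\in Z_i}|g-z|\big\}$.
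2. Set $x_i=x_{i-1}+b_i-g_i$.
3. Increment the counter of each cell containing $g_i$. Split any cell whose counter reaches $n$ by adding a knot at its midpoint.

**Theorem 4 (Certificate and comparison).** *For arbitrary real references, Algorithm 1 produces $g\in\mathcal T(mB)$. For every $y$ with $|y-b_1|\le D$, every $u$ satisfying Eq. (7), and every interval $I$,*

$$\sum_{i\in I}\big(|g_i-y|-|u_i-y|\big)\le(m+1)B+\frac{21HB}{m}\ln\Big(1+\frac{2D}{mB}\Big).\tag{8}$$

*The last term is at most $42HD/m^2$.*

*Proof.* Each step increments at most two counters. Before the last step there are at most $2(H-1)/n<m$ splits, so $|Z_i|\le2m$. Optimality in step 1 gives

$$x_i\in\frac B4\sum_{z\in Z_i}\operatorname{Sgn}(g_i-z),\tag{9}$$

where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. In particular, $|x_i|\le B|Z_i|/4\le mB/2$.

*A potential for each outcome.* By continuity, we may assume that $y$ is never a knot. Put

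$$s_i=\frac B4\sum_{z\in Z_i}\operatorname{sgn}(y-z),\qquad w_i=x_i-q_i,$$

so that $w_i-w_{i-1}=u_i-g_i$. Define

$$\Delta_i=|g_i-y|-|u_i-y|+|w_i-s_i|-|w_{i-1}-s_i|.$$

Each new knot changes $s_i$ by $B/4$. Telescoping over $I=[a,c]$ gives

$$\begin{aligned}\sum_{i\in I}\big(|g_i-y|-|u_i-y|-\Delta_i\big)&\le|w_{a-1}-s_a|+\sum_{i=a}^{c-1}|s_{i+1}-s_i|\\&\le|q_{a-1}|+\tfrac B2|Z_a|+\tfrac B4\big(|Z_c|-|Z_a|\big)\\&\le|q_{a-1}|+mB.\end{aligned}\tag{10}$$

Moreover,

$$(g_i-y)(w_i-s_i)\ge0\quad\Longrightarrow\quad\Delta_i\le0.\tag{11}$$

To see this, let $\sigma\in\{-1,1\}$ be a common sign of the two factors. Then $\Delta_i\le\sigma(g_i-u_i)+\sigma(w_i-w_{i-1})=0$.

*Certificate.* Take $u=b$ and $q=0$, with $y$ unrestricted. Equation (9) and monotonicity of the sign function give $(g_i-y)(x_i-s_i)\ge0$. Equations (10) and (11) then show that $g\in\mathcal T(mB)$.

*Comparison.* Let $J_i$ be the cell containing $y$ at step $i$. If $g_i$ lies above $J_i$, a knot lies strictly between $y$ and $g_i$. Equation (9) gives $x_i\ge s_i+B/2$, so $w_i\ge s_i$ and $\Delta_i\le0$. The case of $g_i$ below $J_i$ is symmetric.

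If $g_i\in J_i$, then $|x_i-s_i|\le B/2$, so $|w_i-s_i|\le B$. The triangle inequality gives two bounds:

$$\Delta_i\le|g_i-y|-|u_i-y|+|u_i-g_i|\le2|g_i-y|\le2|J_i|,$$

$$\Delta_i\le|w_i-w_{i-1}|+|w_i-s_i|-|w_{i-1}-s_i|\le2|w_i-s_i|\le2B.$$

The successive cells containing $y$ have lengths $2^{-d}\cdot2D/m$ for $d=0,1,\dots$. Each is visited at most $n$ times before it splits. With $\xi=2D/(mB)$,

$$\sum_{i\in I}\Delta_i\le2nB\sum_{d\ge0}\min\{1,2^{-d}\xi\}\le7nB\ln(1+\xi).$$

For the last step, $\psi(x)=\ln(1+x)-\ln(1+x/2)$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)>2/7$. Hence $\min\{1,x\}\le\frac72\psi(x)$, and the sum telescopes. Finally, use $n\le3H/m$ and Eq. (10). □

The rule stores $O(m)$ numbers per pending target. A balanced search tree on the knots implements each step in $O(\log(m+1))$ operations. Since the rule does not depend on $y$, it also handles all Lipschitz convex costs at once.

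**Corollary 1 (Online smoothing with a finite buffer).** *Suppose $|b_i-b_1|\le D$ for all $i$. Algorithm 1 keeps its backlog in $[-mB/2,mB/2]$. For every convex 1-Lipschitz $\varphi$ and every offline schedule $u$ satisfying Eq. (7),*

$$\frac1H\sum_{i=1}^H\big(\varphi(g_i)-\varphi(u_i)\big)\le\frac{42D}{m^2}+\frac{(m+1)B}{H}.$$

*Proof.* If $g_i>b_1+D$, Eq. (9) gives $x_i=B|Z_i|/4\ge x_{i-1}$. Then $g_i\le b_i$, a contradiction. By symmetry, $|g_i-b_1|\le D$ for all $i$. For $|y-b_1|>D$, the left side of Eq. (8) is therefore at most $|\sum_{i\in I}(g_i-u_i)|\le(m+1)B$. Thus Eq. (8) holds for every real $y$. On a bounded interval containing all $g_i$ and $u_i$, the function $\varphi$ equals a constant plus $\int|\cdot-y|\,d\mu(y)$ for a probability measure $\mu$. Integrate Eq. (8). □

### 5.2 Optimal rates

**Theorem 5 (Target-wise value and allowance tradeoff).** *For all $H,B,D$,*

$$V_{\mathcal T}\asymp\begin{cases}\min\big\{D,\ (B^2D/H^2)^{1/3}\big\},&D\le B\sqrt H,\\[6pt]B\min\Big\{1,\ \sqrt{\big(1+\ln\frac{D}{B\sqrt H}\big)\big/H}\Big\},&D>B\sqrt H.\end{cases}\tag{12}$$

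*For every integer $m\ge1$,*

$$V_{\mathcal T}+\min\Big\{\frac Bm,\frac D{m^2}\Big\}\ \lesssim\ V_{\mathcal T}(m)\ \lesssim\ V_{\mathcal T}+\frac Bm\ln\Big(1+\frac D{mB}\Big).\tag{13}$$

*In particular, $V_{\mathcal T}(m)\asymp V_{\mathcal T}+D/m^2$ when $mB\ge D$.*

Appendix B contains the proof. The upper bounds tune $m$ in Theorem 4. For the lower bound in Eq. (12), the reference is the conditional median of a clipped Brownian endpoint, so no causal rule improves on it. Its revisions still cross the eventual outcome, and a clairvoyant comparator profits at those crossings.

**Proposition 2 (Linear smoothers are slower).** *Any rule $g_i=\sum_{j\le i}\omega_{ij}b_j$ with fixed real weights has gap $\gtrsim\min\{B,D,\sqrt{BD/H}\}$ against $\mathcal T(B)$.*

This covers lagged averages and exponential smoothing, with any tuning to $H,B,D$. A linear rule that removes a small, slow oscillation must also react slowly to a large, correct revision; Appendix C quantifies this. At the default scaling $B=H\rho$, with $D/\sqrt H\le B\le HD$, the best linear gap is of order $\rho^{1/2}D^{1/2}$. Algorithm 1 attains $\rho^{2/3}D^{1/3}$.

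## 6 LIMITATIONS

The gaps are additive and worst-case, and we report no experiments. They do not say that smoothing recovers a fixed fraction of a guard's gain. For $H=48$, $\rho=10^{-3}$, $B=H\rho$ and $D=0.3$, Eq. (5) equals $0.0295$. This exceeds the guarded gains on Weather and electricity in Anonymous (2027), so it does not predict which method wins there.

Our causal smoothers use $B$ and $D$, and attaining the unrestricted minimax gap generally takes a larger allowance than the comparator's. The lagged average's certificate needs bounded revisions, although that of Algorithm 1 does not. The logarithmic factor in Eq. (13) remains unresolved when $mB\ll D$.

## 7 CONCLUSION

An every-interval certificate limits how much knowledge of the future can be turned into accuracy. Under the pooled certificate, the minimax advantage over causal forecasting is exactly Eq. (5), and a lagged average of the reference attains it. Under the target-wise certificate, the advantage is of order $H^{-2/3}$, and reaching it requires nonlinear smoothing. In both cases the optimal rule needs neither labels nor a candidate.

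**Appendix roadmap.** Appendix A completes Theorem 3, Appendix B proves Theorem 5, and Appendix C proves Proposition 2. Whenever a stream is drawn at random, its law does not depend on the rule. A lower bound on the expected gap is then a lower bound on the worst-case gap.

## A PROOF OF THE POOLED ALLOWANCE LOWER BOUND

Put $\delta=\min\{B,D/m\}/384$. Since $V_{\mathcal P}(m)\ge V_{\mathcal P}$, it suffices to prove $V_{\mathcal P}(m)\ge\delta/64$. If $\delta^2<32BD/H$, Theorem 2 already gives $V_{\mathcal P}\ge\delta/4$. Otherwise set

$$p=\delta/D,\qquad \ell=\lceil B/\delta\rceil,\qquad M=\ell\lceil1/p\rceil.$$

Then

$$\ell\le2B/\delta,\qquad BD/\delta^2\le M\le4BD/\delta^2\le H/8,\qquad Hp\ge32.$$

Take $T$ to be a multiple of $2M$.

**The stream.** All targets equal zero. Divide the origins into slots of length $\ell$. Each target $\tau$ has an independent sign process $\sigma_\tau(t)$, which is constant within slots and flips independently with probability $p$ at each slot boundary. Set $b(t,\tau)=D\sigma_\tau(t)$ if $\tau-t>H/2$, and $b(t,\tau)=0$ otherwise.

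**The comparator.** Group the slots into consecutive disjoint pairs. For each pair, at least $H/2-2\ell\ge H/4$ targets have horizon in $(H/2,H]$ throughout. Let $X$ count those that flip between the two slots. It is binomial with mean at least $Hp/4\ge8$.

Put $\kappa=\lfloor Hp/8\rfloor\ge Hp/16$. Chebyshev's inequality gives $\Pr(X\ge\kappa)\ge1/2$. Choose $\min\{X,\kappa\}$ of the flipping targets and predict zero for them throughout the pair. Elsewhere issue the reference. The expected gain per origin is at least $D\kappa/(2H)\ge\delta/32$.

For every $z$, we have $2|z|\le|D-z|+|D+z|$. A complete slot pair therefore has nonpositive excess under any completion. A partial pair has unnormalized excess at most $\ell D$ per chosen target. An interval cuts at most two pairs, so its excess is at most $2\kappa\ell D/H\le B$. The comparator lies in $\mathcal P(B,\rho)$.

**The causal rule.** Consider a block $[a,c]$ of $M$ origins aligned with the slots, and put

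$$P_\tau(t)=\sum_{i=a}^t\big(g(i,\tau)-b(i,\tau)\big).$$

For $t\le c$, every coordinate of $[a,t]$ observed by time $t$ has horizon below $M$. The reference is exact on those coordinates, so their excess is nonnegative. Sending pending targets to either tail in the rule's certificate gives

$$\sum_{\tau>t}|P_\tau(t)|\le H(mB+m\rho M)\le2mBH.\tag{14}$$

The rule gains nothing in this block on targets $\tau\le c$. On any other target, each forecast satisfies $|b|-|g|\le-\sigma_\tau(g-b)$, whether $b=D\sigma_\tau$ or $b=0$. Summation by parts bounds its gain on that target by

$$-\sigma_\tau(c)P_\tau(c)+\sum_{t=a}^{c-1}P_\tau(t)\big(\sigma_\tau(t+1)-\sigma_\tau(t)\big).$$

The block has at most $1/p$ internal slot boundaries. Each flip is independent of the past, so each boundary contributes at most $2p\,\mathbb E|P_\tau(t)|$ in expectation. By Eq. (14), the expected normalized gain in the block is at most $6mB$. Per origin, it is at most

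$$6mB/M\le6m\delta^2/D\le\delta/64.$$

The gap is therefore at least $\delta/32-\delta/64=\delta/64$. □

## B PROOF OF THE TARGET-WISE RATES

Write $r=D/B$ and, when $r>\sqrt H$, $\lambda=1+\ln(r/\sqrt H)$. The $T$ origins touch $T+H-1$ targets, all but $O(H)$ of which receive $H$ forecasts. A bound $\Gamma$ per target thus gives a long-run bound $\Gamma/H$ per origin. For lower bounds we draw the targets and their references independently of one another. Incomplete targets can reduce the average gap by only $O(HD/T)$.

### B.1 Upper bounds

The reference has gap at most $\min\{B,D\}$, since Eq. (2) implies $|u_i-b_i|\le B$. This proves the upper bound in Eq. (12) when $Hr\le1$, and when $r>\sqrt H$ and $\lambda\ge H$. Two cases remain.

- If $1/H<r\le\sqrt H$, use Theorem 4 with $m^*=\lceil(Hr)^{1/3}\rceil\le H$. The gap is at most $(m^*+1)B/H+42D/(m^*)^2\lesssim(B^2D/H^2)^{1/3}$.
- If $r>\sqrt H$ and $\lambda<H$, use $m^*=\lceil\sqrt{H\lambda}\rceil\le H$. Then $\ln(1+2r/m^*)\le2\lambda$, so the gap is $\lesssim B\sqrt{\lambda/H}$.

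For Eq. (13), use the same rule if it is the reference or if $m^*\le m$. Otherwise run Algorithm 1 with parameter $m$. The term $(m+1)B/H\le m^*B/H$ is at most a constant times the right side of Eq. (12). That quantity is $\lesssim V_{\mathcal T}$ by §B.3.

### B.2 Profiting from a crossing

A *run* is a block of consecutive equal references for one target. Two adjacent runs of length $\ell$ *straddle $y$ with margin $a$* if one value is at least $y+a$ and the other is at most $y-a$.

**Lemma 1.** *Given disjoint straddling pairs with margins $a_j$, some $u\in\mathcal T(B)$ improves on the reference at $y$ by $\sum_j\min\{B,2\ell a_j\}$.*

*Proof.* Move both runs of pair $j$ toward $y$ by $\min\{a_j,B/(2\ell)\}$. This gives the stated gain. One entry from each run, taken together, has nonpositive excess at every $z$ by convexity. An interval cuts at most two pairs. Each cut pair leaves at most $\ell$ unmatched entries, with total excess at most $B/2$. □

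### B.3 Lower bound without an allowance limit

Choose an even $n\in[2,H]$ and $\varepsilon>0$ with $\varepsilon^2\le1/2$. Let $W$ be standard Brownian motion, and set

$$t_j=1-(1-\varepsilon^2)^j,\qquad \chi(x)=\tfrac D{10}\max\{-5,\min\{5,x\}\},\qquad y=\chi(W_1).$$

For $j=0,\dots,n-1$, the reference holds the value $\chi(W_{t_j})$ for $\ell=\lfloor H/n\rfloor$ forecasts. Any remaining forecasts repeat the last value. The stream is $D$-bounded. Since $\chi$ is monotone, each reference is a conditional median of $y$ given the Brownian past. No causal rule has smaller expected loss.

The increment $W_{t_{j+1}}-W_{t_j}$ has standard deviation $\alpha_j=\varepsilon(1-\varepsilon^2)^{j/2}$, which lies in $[\varepsilon e^{-n\varepsilon^2},1]$. For even $j\le n-2$, consider the three independent events

$$|W_{t_j}|\le1,\qquad W_{t_{j+1}}-W_{t_j}\in[3\alpha_j,4\alpha_j],\qquad W_1-W_{t_{j+1}}\in[-2\alpha_j,-\alpha_j].$$

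The first two have probabilities bounded below by absolute constants. The third asks a standard normal variable to lie in $[-2\beta,-\beta]$, where $\beta=\varepsilon/\sqrt{1-\varepsilon^2}\in[\varepsilon,1]$. Its probability is $\gtrsim\varepsilon$.

On their intersection, none of the three Brownian values is clipped. Runs $j$ and $j+1$ then straddle $y$ with margin $D\alpha_j/10$. Lemma 1 yields

$$HV_{\mathcal T}\gtrsim n\varepsilon\,\min\Big\{B,\ \frac Hn D\varepsilon e^{-n\varepsilon^2}\Big\}.\tag{15}$$

If $r\le\sqrt H$, choose an even $n\le H$ with $n\asymp\max\{1,(Hr)^{2/3}\}$, and take $\varepsilon^2=1/n$. The right side of Eq. (15) is of order

$$\min\{B\sqrt n,\ HD/n\}\asymp\min\{HD,\ (HB^2D)^{1/3}\}.$$

If $r>\sqrt H$, take $n=2\lfloor H/2\rfloor$ and $n\varepsilon^2=\min\{n/2,\lambda\}\ge1$. Then

$$\frac Hn D\varepsilon e^{-n\varepsilon^2}\ge DH^{-1/2}e^{-\lambda}=B/e.$$

The right side of Eq. (15) is of order $Bn\varepsilon\asymp B\min\{H,\sqrt{H\lambda}\}$. This completes the proof of Eq. (12).

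### B.4 Lower bound with allowance $mB$

Let $\gamma=\min\{B/m,D/m^2\}$. Since $V_{\mathcal T}(m)\ge V_{\mathcal T}$, it remains to prove $V_{\mathcal T}(m)\gtrsim\gamma$. Put

$$R=64m,\qquad n=R^2/2,\qquad \ell=\lceil4RB/D\rceil,$$

so that $\gamma\asymp mB/(n\ell)$.

If $n\ell>H$, then $\gamma\lesssim mB/H$. Combining this with the definition of $\gamma$ gives $\gamma^2\lesssim B^2/H$, $\gamma^3\lesssim B^2D/H^2$ and $\gamma\le D$. Equation (12) then gives $\gamma\lesssim V_{\mathcal T}$.

Suppose now that $n\ell\le H$. Draw $y$ uniformly from $[-D/2,D/2]$, independently of the references. Use $\lfloor H/(n\ell)\rfloor$ independent epochs. In each, let $S_j$ be a simple symmetric random walk started at zero and absorbed at $\pm R$. The reference holds $DS_j/(2R)$ for $\ell$ forecasts, for $j=0,\dots,n-1$. Extend the last run of the last epoch to fill the horizon.

**The causal rule.** Its forecasts for this target are independent of $y$. The convex function $\varphi(g)=\mathbb E|g-y|$ has derivative $2g/D$ on $[-D/2,D/2]$. Within an epoch $[a,c]$, the sequence $\varphi'(b_i)$ is therefore a martingale bounded by one. Consequently,

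$$\mathbb E\sum_{i=a}^c\big(\varphi(g_i)-\varphi(b_i)\big)\ge\mathbb E\sum_{i=a}^c\varphi'(b_i)(g_i-b_i)=\mathbb E\Big[\varphi'(b_c)\sum_{i=a}^c(g_i-b_i)\Big]\ge-mB.$$

The last step uses $|\sum_{i=a}^c(g_i-b_i)|\le mB$, which follows from the rule's certificate.

**The comparator.** Since $\mathbb ES_j^2\le j\le R^2/2$, the walk is unabsorbed at step $j$ with probability at least $1/2$. In that case $y$ lies in the middle half of its next move with probability $1/(4R)$. The two runs then straddle $y$ with margin $D/(8R)$.

Among the $n/2$ disjoint pairs of runs, the expected number of such straddles is at least $R/32=2m$. Each gains $B$ by Lemma 1, because $2\ell D/(8R)\ge B$. The expected gap is thus at least $mB$ per epoch, and

$$V_{\mathcal T}(m)\ge\frac{mB}{2n\ell}\gtrsim\gamma.$$

This completes the proof of Eq. (13). □

The epoch argument uses only the bound on the rule's partial sums. Hence the order $D/m^2$ in Corollary 1 is also optimal for long horizons when $mB\ge D$.

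## C PROOF OF THE LINEAR LOWER BOUND

Let $\Gamma$ be the rule's worst total gap on one target with $H$ forecasts. Repeating a one-target stream shows that its long-run gap is at least $\Gamma/H$.

First take $b_i=D\,\mathbf 1\{i\ge j\}$, $y=D$ and $u=b$. Linearity and causality give $g_i=0$ for $i<j$, so the excess over $u$ is $\|g-b\|_1$. By scaling, every unit step input satisfies $\|g-b\|_1\le\Gamma/D$.

Next fix an integer $1\le\ell\le H/2$, and put $a=\min\{D,B/(2\ell)\}$ and $n=2\lfloor H/(2\ell)\rfloor$. Let $y=0$. Let the reference consist of $n$ runs of length $\ell$ alternating between $a$ and $-a$, followed by zeros. Lemma 1 supplies a certified comparator with zero loss.

This reference is a linear combination of unit steps whose coefficients have total magnitude at most $2an$. Therefore

$$\Gamma\ge\|g\|_1\ge\|b\|_1-\|g-b\|_1\ge an\ell-2an\Gamma/D.$$

Either $\Gamma\ge\ell D/4$, or $\Gamma\ge an\ell/2\ge aH/4$. In both cases,

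$$\Gamma\ge\tfrac14\min\{\ell D,\ HD,\ HB/(2\ell)\}.$$

Taking $\ell=\min\{\lceil\sqrt{HB/D}\rceil,\lfloor H/2\rfloor\}$ gives $\Gamma\gtrsim\min\{HB,HD,\sqrt{HBD}\}$. Dividing by $H$ proves Proposition 2. □
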